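\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cut}{cut}

\title{Meeting times of coupled Gibbs samplers for Shapley effects\\ under strong positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupled Markov chain Monte Carlo estimators of Shapley effects start a Gibbs sampler at an exact draw of the $d$ inputs and retain a uniformly random set of $s$ coordinates. The available dimension-dependent guarantee for such estimators requires weak dependence. We show that the randomness of the retained set can replace this requirement for binary inputs whose law is strictly positive and totally positive (MTP$_2$). Our bounds are averaged over the initial draw and the retained set. For every ferromagnetic Ising model on a planar graph, with arbitrary fields and any bounded interaction strength, the mixing time from the initial draw and each moment of the meeting time are polynomial in $d$ when $s/d$ is bounded below. Given exact joint samples, each Shapley effect of a bounded response can then be estimated to any fixed additive accuracy at polynomial cost. For general MTP$_2$ laws of bounded interaction strength, the logarithm of the mixing time is at most $d/\sqrt s$ up to polylogarithmic factors. We construct laws that attain this order for every $s\le\alpha d$, with $\alpha<1$ fixed.
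\end{abstract}

\noindent\textbf{Keywords.} Shapley effects, dependent inputs, unbiased Markov chain Monte Carlo, meeting time, total positivity, random pinning, planar Ising model

\smallskip
\noindent\textbf{MSC codes.} 65C05, 65C40, 60J10, 82C20

\section{Introduction}\label{sec:intro}

Shapley effects divide the variance of a model output among its inputs, and they remain meaningful when the inputs are dependent \cite{O14,SNS16}. Permutation estimators such as that of \cite{G21} need draws from many conditional input distributions. Hirono and Goda \cite{HG26} recently replaced these draws by Markov chains. Starting from one exact joint sample, they release the coordinates in a random order, drive the chains at all levels with common random numbers, and remove the initialization bias by the lagged coupling of \cite{JOA20}.

The variance and cost of this estimator depend on how quickly the lagged chains meet and on how far apart the chains at adjacent levels are. Bounding these quantities in terms of the dimension is left open in \cite[Section~5]{HG26}. The quantitative bound for the Ising example, \cite[Proposition~4.1]{HG26}, comes from a Dobrushin contraction \cite{DGJ08} and needs weak interactions. Some restriction is unavoidable if the bound must hold for every retained set. At low temperature, a Gibbs sampler on $d$ free spins needs $e^{\Omega(d)}$ steps on the complete graph \cite[Chapter~15]{LP17} and $e^{\Omega(\sqrt d)}$ steps on the square lattice \cite{T89}.

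A Shapley computation, however, does not choose its retained set adversarially. The set is uniformly random, and the retained values come from the model itself. We show that this matters greatly when the inputs are binary and attractive, that is, when their law is strictly positive and MTP$_2$. Suppose that $s=\theta d$ coordinates are retained, and let $J$ be the largest amount by which the other inputs can change the log-odds of one input. We obtain the following results for the Gibbs sweep and coupling of \cite[Section~4.2]{HG26}, with no smallness condition on $J$.
\begin{enumerate}
\item For every ferromagnetic Ising model on a planar graph, with fields of arbitrary sign and size, the chains mix and meet to a fixed error tolerance within $d^{O(1+J/\sqrt\theta)}$ sweeps. For fixed $J$ and $\theta$, each moment of the meeting time is polynomial in $d$ (Theorem~\ref{thm:planar}). Omitting the last $s$ levels gives an estimator with polynomial variance and cost, whose bias in each Shapley effect is at most $\theta$ times the output variance (Corollary~\ref{cor:shapley}).
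\item For every attractive law with bounded $J$, $\exp\{\widetilde O(d/\sqrt s)\}$ sweeps suffice (Theorem~\ref{thm:general}). This exponent is optimal up to polylogarithmic factors whenever $\theta$ is bounded away from one (Theorem~\ref{thm:lower}). For fixed $\theta\in(0,1)$, the worst case is therefore $\exp(d^{1/2+o(1)})$.
\item For every attractive law and at every time, the chains at adjacent levels differ in at most $1/\theta$ coordinates on average (Proposition~\ref{prop:adjacent}).
\end{enumerate}

The upper bounds on mixing rest on one observation. Suppose that two ordered configurations agree on the retained set, and that each of them separately is independent of that set. The retained coordinates then form a representative survey of both, so the two configurations cannot differ much along any fixed weight vector. On a planar graph, we apply this to weights obtained from circle packings. We find that the clusters that the sampler must flip can be cut at logarithmic cost, even if they are large.

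Several lines of work are related. Pinning lemmas show that random conditioning reduces average correlations \cite{M08,RT12}. The variance estimate in Proposition~\ref{prop:adjacent} is a sampling version of the argument in \cite{EM22}. Such estimates alone do not give mixing, and random pinning is in fact predicted to induce a glass transition in frustrated systems \cite{CB12}. Qualitative conditional mixing of monotone random fields is studied in \cite{RvH15}. The role of two dimensions in our proof resembles the Aizenman--Wehr argument for independent random fields \cite{AW90}; see \cite{DX21} for exponential correlation decay in that model and \cite{EEGP23} for its dynamics. Our disorder is generated by the model and is dependent, and we assume neither translation invariance nor spatial mixing.

Fast low-temperature relaxation has been established for particular Ising models, within a phase or with plus boundary conditions \cite{GS22,PS26,GG26}. Liu and Yin \cite{LY26} use log-supermodularity to count bipartite independent sets approximately in time $\exp\{\widetilde O(d^{1/3})\}$, by an algorithm that is not a Gibbs sampler. We know of no earlier polynomial bound covering all randomly conditioned planar ferromagnets, and of no earlier determination of the exponent for general attractive laws. We borrow weak Poincar\'e inequalities \cite{RW01}, canonical paths and their cutwidth form \cite{JS89,BKMP05}, the two-replica cluster representation \cite{CMR98}, geometric separators \cite{MTTV97}, and the tribes construction \cite{BL85}.

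Section~\ref{sec:prelim} describes the inputs and the estimator. Section~\ref{sec:coupling} develops the common tools. Sections~\ref{sec:general} and~\ref{sec:planar} treat general attractive inputs and planar Ising inputs, respectively, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and $X\sim\rho$, where $\rho$ is a strictly positive law on $\{0,1\}^d$. We write $[d]=\{1,\dots,d\}$, $-U=[d]\setminus U$, and $M(x)=\sum_ix_i$. The vector $x^B$ is obtained from $x$ by flipping the coordinates in $B$. Two vectors are \emph{comparable} if one is coordinatewise at most the other. The letter $c$ denotes absolute constants that may change between occurrences.

\subsection{Shapley effects}

Consider a response $f:\{0,1\}^d\to[0,1]$ with variance $\sigma^2=\VV[f(X)]$, and put $C(U)=\EE[\VV[f(X)\mid X_{-U}]]$. This set function increases from $0$ to $\sigma^2$. Let $\pi$ be a uniform permutation of $[d]$, independent of $X$, and let $U_\ell=\{\pi(1),\dots,\pi(\ell)\}$. The unnormalized Shapley effects are
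\begin{equation}\label{eq:shapley}
 \phi_j=\EE\Big[\sum_{\ell=1}^d\one\{\pi(\ell)=j\}\,\{C(U_\ell)-C(U_{\ell-1})\}\Big].
\end{equation}
Whenever a level $1\le\ell\le d-1$ is fixed, we write
\[
 S=-U_\ell,\qquad s=d-\ell,\qquad\theta=s/d,\qquad\mu=\rho(\,\cdot\mid X_S).
\]
Thus the retained set $S$ is a uniform $s$-subset, independent of $X$.

\subsection{Attractive inputs}

We call $\rho$ \emph{attractive} if it is MTP$_2$, that is, if $\rho(x\vee y)\rho(x\wedge y)\ge\rho(x)\rho(y)$ for all $x,y$. The probabilities $p_j(x)=\rho(X_j=1\mid X_{-j}=x_{-j})$ are then increasing in $x$. The \emph{interaction strength} is
\[
 J=\max_{j,x,y}\Big\{\log\frac{p_j(x)}{1-p_j(x)}-\log\frac{p_j(y)}{1-p_j(y)}\Big\}.
\]

Fixing coordinates preserves attractiveness. By the FKG inequality \cite{FKG71}, increasing functions have nonnegative covariance under each conditional law $\nu$ obtained in this way. In particular, for a free coordinate $j$,
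\begin{equation}\label{eq:order}
 \nu(\,\cdot\mid z_j=0)\preceq\nu\preceq\nu(\,\cdot\mid z_j=1)
\end{equation}
in the stochastic order. Stochastically ordered laws admit an ordered coupling.

The main example is the ferromagnetic Ising model on a graph $G=([d],E)$,
\begin{equation}\label{eq:ising}
 \rho(x)\propto\exp\Big\{\sum_ih_ix_i+\sum_{\{i,k\}\in E}J_{ik}x_ix_k\Big\},
 \qquad h_i\in\mathbb R,\quad J_{ik}\ge0.
\end{equation}
Here $J=\max_i\sum_kJ_{ik}$, where $J_{ik}=0$ off the edges. The fields do not enter $J$.

\subsection{The coupled Gibbs estimator}

We recall the construction of \cite{HG26}. Given a vector $V$ of $d$ independent uniform variables, the sweep $\Phi_\ell(z,V)$ visits the coordinates $j\in U_\ell$ in increasing order and replaces $z_j$ by $\one\{V(j)\le p_j(z)\}$. Its kernel $K_\ell$ preserves both $\mu$ and $\rho$. For attractive $\rho$, the map $\Phi_\ell(\cdot,V)$ is increasing.

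With independent blocks $V_0,V_1,\dots$ shared by all levels, set $Z_{\ell,0}=\widetilde Z_{\ell,0}=X$ and
\[
 Z_{\ell,t+1}=\Phi_\ell(Z_{\ell,t},V_t),\qquad
 \widetilde Z_{\ell,t+1}=\Phi_\ell(\widetilde Z_{\ell,t},V_{t+1}).
\]
The meeting time is $\tau_\ell=\inf\{t\ge1:Z_{\ell,t}=\widetilde Z_{\ell,t-1}\}$. For a window $1\le k\le m$, let $n=m-k+1$ and $\psi(z)=(f(X)-f(z))^2/2$. Define $A_0=0$ and
\begin{equation}\label{eq:A}
 A_\ell=\frac1n\sum_{t=k}^m\psi(Z_{\ell,t})
 +\sum_{t=k+1}^{\tau_\ell-1}\min\Big\{1,\frac{t-k}n\Big\}
 \big[\psi(Z_{\ell,t})-\psi(\widetilde Z_{\ell,t-1})\big].
\end{equation}
Strict positivity gives geometric meeting tails for each fixed model. Hence \cite[Section~3.4]{HG26} applies and yields
\begin{equation}\label{eq:unbiased}
 \EE[A_\ell\mid\pi]=C(U_\ell).
\end{equation}

All probabilities below include the randomness of $(X,\pi)$. We measure mixing and meeting together by
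\begin{gather*}
 e_\ell(t)=\EE\|K_\ell^t(X,\cdot)-\mu\|_{\rm TV},\\
 T_\ell(\delta)=\min\{t\ge0:\ e_\ell(t)\le\delta\text{ and }\PP(\tau_\ell>t+1)\le\delta\}.
\end{gather*}
Both quantities in the definition of $T_\ell$ are nonincreasing in $t$. The distance in $e_\ell$ is taken conditionally on $X$, so it is small only when the chain has forgotten its starting point.

\section{Coupling under random conditioning}\label{sec:coupling}

\subsection{Comparable configurations}

\begin{lemma}[Agreement on a random set]\label{lem:survey}
Let $\Gamma$ be a nonnegative measure on triples $(S,y,y')$ such that $y$ and $y'$ are comparable and $y_S=y'_S$. Suppose that its $(S,y)$-marginal and its $(S,y')$-marginal are both bounded above by the law of $(S,X)$. Then, for every fixed $a\in[0,\infty)^d$ and $u>0$,
\[
 \Gamma\Big\{\sum_ia_i|y_i-y_i'|>6\|a\|_2\sqrt{u/\theta}\Big\}\le4e^{-u}.
\]
\end{lemma}

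\begin{proof}
Assume $a\ne0$ and put $\gamma=\|a\|_2\sqrt{u/\theta}$. The entries of $a$ that exceed $\|a\|_2^2/\gamma$ have sum at most $\gamma$. Set them to zero, call the result $a'$, and define
\[
 \xi(S,y)=\frac1\theta\sum_{i\in S}a_i'y_i-\sum_ia_i'y_i .
\]
Fix $y$. If the $s$ indices were sampled with replacement, $\xi$ would be a centered sum of independent terms with range at most $\gamma/u$ and total variance at most $\|a\|_2^2/\theta=\gamma^2/u$. Sampling without replacement does not increase exponential moments \cite[Theorem~4]{H63}. Bernstein's inequality therefore gives
\[
 \PP\big(|\xi(S,y)|>(\sqrt2+2/3)\gamma\big)\le2e^{-u}.
\]
By the marginal assumption, $|\xi(S,y)|$ and $|\xi(S,y')|$ are both at most $5\gamma/2$ outside a set of $\Gamma$-measure at most $4e^{-u}$. Comparability and $y_S=y'_S$ imply $\sum_ia_i'|y_i-y_i'|=|\xi(S,y)-\xi(S,y')|$. Restoring the large entries adds at most $\gamma$.
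\end{proof}

\subsection{Adjacent levels}

The cross-level coupling produces pairs of exactly this kind, whether or not the chains have mixed.

\begin{proposition}[Distance between adjacent chains]\label{prop:adjacent}
Let $\rho$ be attractive, $1\le\ell\le d-1$, and $t\ge0$. Then $Z_{\ell,t}$ and $Z_{\ell-1,t}$ are comparable, and
\begin{equation}\label{eq:hamming}
 \EE\|Z_{\ell,t}-Z_{\ell-1,t}\|_1\le1/\theta .
\end{equation}
If flipping coordinate $i$ changes $f$ by at most $a_i$, then, for $u>0$,
\begin{equation}\label{eq:contrast}
 \PP\Big(|\psi(Z_{\ell,t})-\psi(Z_{\ell-1,t})|>6\|a\|_2\sqrt{u/\theta}\Big)\le4e^{-u}.
\end{equation}
\end{proposition}

\begin{proof}
Let $j=\pi(\ell)$. The two chains undergo the same increasing updates, except that level $\ell-1$ keeps coordinate $j$ at $X_j$. Hence $Z_{\ell-1,t}\ge Z_{\ell,t}$ if $X_j=1$, and the reverse holds if $X_j=0$. They agree on $S$, and each has law $\rho$ given $\pi$. Since $|\psi(z)-\psi(z')|\le|f(z)-f(z')|$, Lemma~\ref{lem:survey} gives \eqref{eq:contrast}.

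The ordering and the equality of the two marginal laws show that the left side of \eqref{eq:hamming} equals
\[
 2\EE[X_jM(Z_{\ell-1,t})]-2\EE[X_jK_\ell^tM(X)].
\]
The first expectation is $\EE[X_jM(X)]$, because $Z_{\ell-1,t}$ has law $\rho$ given $\pi$ and its $j$th coordinate is $X_j$. The function $K_\ell^tM$ is increasing, so the second expectation is at least $\EE[\mu(z_j)\mu(M)]$ by FKG. Given $S$, the index $j$ is uniform on $U_\ell$. The left side of \eqref{eq:hamming} is thus at most
\[
 2\EE\Cov_\mu(z_j,M)=\frac2\ell\,\EE\VV_\mu[M]
 \le\frac2\ell\,\EE\Big(M(X)-\frac ds\sum_{i\in S}X_i\Big)^2
 \le\frac2\ell\cdot\frac{d^2}{4s}\cdot\frac{\ell}{d-1}\le\frac ds .
\]
Here we used the optimality of the conditional mean and the variance formula for sampling without replacement.
\end{proof}

\subsection{From a variance inequality to meeting}

For a function $g=g(S,x)$, whose argument $S$ we usually suppress, define
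\[
 \Vcal(g)=\EE\VV_\mu[g],\qquad
 \Ecal(g)=\EE\sum_{j\notin S}\VV[g(X)\mid S,X_{-j}].
\]
A weak Poincar\'e inequality controls fixed bounded test functions. Monotonicity upgrades this to coalescence.

\begin{lemma}[Meeting criterion]\label{lem:meeting}
Let $\rho$ be attractive, $0<\delta\le1/2$, and $u=11\log(d/\delta)$. Suppose that $R\ge1$ and that
\begin{equation}\label{eq:wp}
 \Vcal(g)\le R\,\Ecal(g)+4d^7e^{-u}
\end{equation}
for all $g$ with values in $[0,1]$. Then $T_\ell(\delta)\le\lceil d^2Ru\rceil$.
\end{lemma}

\begin{proof}
In $L^2(\mu)$, the operator $K_\ell$ is a product of $\ell$ orthogonal projections, one for each free coordinate. Let $g_0=g,g_1,\dots,g_\ell=K_\ell g$ be the successive images. By Pythagoras' theorem,
\[
 \VV_\mu[g]-\VV_\mu[K_\ell g]=\sum_{i=1}^\ell\|g_i-g_{i-1}\|^2 .
\]
The squared distance from $g$ to the range of the $i$th projection is at most $\|g-g_i\|^2$, which is at most $d$ times this sum. Summing over $i$ and averaging gives $\Ecal(g)\le d^2\{\Vcal(g)-\Vcal(K_\ell g)\}$. Combining this with \eqref{eq:wp} and iterating, we obtain, for $t=\lceil d^2Ru\rceil$,
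\begin{equation}\label{eq:decay}
 \Vcal(K_\ell^tg)\le4d^7e^{-u}+e^{-t/(d^2R)}\le5d^7e^{-u}=5d^{-4}\delta^{11}.
\end{equation}

List the free coordinates as $j_1<\dots<j_\ell$, and set
\begin{equation}\label{eq:nu}
 \nu_i=\rho(\,\cdot\mid X_{S\cup\{j_1,\dots,j_i\}}),\qquad0\le i\le\ell .
\end{equation}
By \eqref{eq:order}, consecutive laws are stochastically ordered in one direction or the other. Given $(S,X)$, glue ordered couplings to obtain $Y_0,\dots,Y_\ell=X$ such that $Y_i\sim\nu_i$ and consecutive states are comparable. Given only $(S,X_S)$, every $Y_i$ has law $\mu$, and $Y_0$ is independent of $X$. We take this construction independent of the blocks.

Let $\Psi$ be the composition of the sweeps driven by $V_1,\dots,V_t$. For comparable $y,y'$, monotonicity gives $\PP(\Psi(y)\ne\Psi(y')\mid S)\le|K_\ell^tM(y)-K_\ell^tM(y')|$. Applying \eqref{eq:decay} to $g=M/d$ yields
\[
 \PP(\Psi(X)\ne\Psi(Y_0))\le2\ell\,\Vcal(K_\ell^tM)^{1/2}\le2\sqrt5\,\delta^{11/2}\le\delta/2 .
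\]
Since $\Psi(Y_0)\sim\mu$ given $(S,X)$, this bounds $e_\ell(t)$. Given $(S,X_S)$, the pair $(Z_{\ell,1},Y_0)$ also has law $\mu\otimes\mu$ and is independent of $V_1,\dots,V_t$, so it satisfies the same bound. Hence $\PP(\tau_\ell>t+1)=\PP(\Psi(Z_{\ell,1})\ne\Psi(X))\le\delta$.
\end{proof}

\section{General attractive inputs}\label{sec:general}

\subsection{A universal upper bound}

\begin{theorem}[Meeting for attractive inputs]\label{thm:general}
For every attractive law on $\{0,1\}^d$, every $1\le\ell\le d-1$, and every $0<\delta\le1/2$,
\[
 T_\ell(\delta)\le\exp\Big\{c\,(J+\log d)\,\frac d{\sqrt s}\,\sqrt{\log(d/\delta)}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $u=11\log(d/\delta)$ and $L=6\sqrt{du/\theta}$, and let $g$ take values in $[0,1]$. With the laws \eqref{eq:nu}, the sequence $\nu_i(g)$ is a martingale. Its $i$th increment has conditional second moment $p(1-p)(\nu^1(g)-\nu^0(g))^2$, where $p=\nu_{i-1}(z_{j_i}=1)$ and $\nu^b=\nu_{i-1}(\,\cdot\mid z_{j_i}=b)$.

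Choose an ordered coupling of $\nu^0$ and $\nu^1$, multiply it by $p(1-p)$, and average over the conditioning variables. This gives a measure $\Gamma_i$ on triples $(S,y,y')$ with $y\le y'$. By Jensen's inequality,
\begin{equation}\label{eq:martingale}
 \Vcal(g)\le\sum_{i=1}^\ell\int(g(y')-g(y))^2\,d\Gamma_i .
\end{equation}
Both $p(1-p)\nu^0$ and $p(1-p)\nu^1$ are bounded by $\nu_{i-1}$. Thus $\Gamma_i$ satisfies the assumptions of Lemma~\ref{lem:survey}, and in particular
\begin{equation}\label{eq:atom}
 \Gamma_i(S,y,y')\le\PP(S)\min\{\rho(y),\rho(y')\}.
\end{equation}
Taking $a=(1,\dots,1)$ in that lemma shows that pairs with $\|y'-y\|_1>L$ contribute at most $4de^{-u}$ to \eqref{eq:martingale}.

Let $h_j$ be the log-odds of $p_j(0,\dots,0)$. Raising coordinate $j$ always changes $\log\rho$ by an amount in $[h_j,h_j+J]$. Join each remaining pair by the path that raises the differing coordinates in decreasing order of $h_j$. The partial sums of these $h_j$ form a concave sequence, so they are smallest at an endpoint. The full sum is at least $\log\{\rho(y')/\rho(y)\}-JL$. Every state $w$ on the path therefore satisfies
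\begin{equation}\label{eq:path}
 \rho(w)\ge e^{-JL}\min\{\rho(y),\rho(y')\}.
\end{equation}

In $\Ecal(g)$, a cube edge $\{w,w'\}$ in a direction outside $S$ carries the weight
\[
 \PP(S)\frac{\rho(w)\rho(w')}{\rho(w)+\rho(w')}\ge\tfrac12\PP(S)\min\{\rho(w),\rho(w')\}.
\]
The edge and the set of differing coordinates determine $(y,y')$, so the edge lies on at most $(d+1)^L$ paths. Apply the Cauchy--Schwarz inequality along each path, which has at most $d$ steps, and use \eqref{eq:atom} and \eqref{eq:path}. This proves \eqref{eq:wp} with $R=2d^2\{(d+1)e^J\}^L$. Since $L=6d\sqrt{u/s}$, Lemma~\ref{lem:meeting} completes the proof.
\end{proof}

\subsection{A matching example}

The next construction hides a binary phase in rare local patterns. The full configuration determines the phase with overwhelming probability, whereas a random set of $s$ coordinates reveals almost nothing about it.

\begin{theorem}[Sharpness of the exponent]\label{thm:lower}
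For every $\alpha\in(0,1)$ there is a constant $c_\alpha$ with the following property. Let $d$ be sufficiently large in terms of $\alpha$, let $1\le s\le\alpha d$, and put
\[
 \ell=d-s,\qquad T_*=\exp\Big\{\frac{d}{\sqrt s\,(\log d)^{c_\alpha}}\Big\}.
\]
There is an attractive law with $J\le\log2$ for which $e_\ell(t)\ge2/5$ for all $t\le T_*$. For this law there is also an increasing $\{0,1\}$-valued response such that, for every window $(k,m)$,
\begin{equation}\label{eq:inefficiency}
 \EE[\max(m,\tau_\ell)]\;\EE[A_\ell^2]\ge T_* .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $n_0=\lceil100\log d\rceil$, and let $b\ge2$ be the least integer such that
\begin{equation}\label{eq:b}
 n_0\{(1+\alpha)/2\}^b\le\alpha .
\end{equation}
Put $q=2^{-b}$, $N=bn_0/q$, $r=\lfloor d/N\rfloor$, and $\varepsilon=s^{-1/2}$. Then $N\to\infty$ and $N\le(\log d)^{O_\alpha(1)}$. Choose $r$ disjoint groups of $N$ coordinates, and split each group into $n_0/q$ tribes of size $b$. A tribe is \emph{full} if all its coordinates equal one. Define
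\[
 F_i(x)=\prod_{\text{tribes of group }i}\frac{1+\one\{\text{the tribe is full}\}}{1+q},
 \qquad F=\prod_{i=1}^r(1-\varepsilon+\varepsilon F_i).
\]
These are probability densities with respect to the uniform law $\rho_0$. Let $\rho_1=F\rho_0$ and $\rho=(\rho_0+\rho_1)/2$, and let $\Xi\in\{0,1\}$ be the mixture label of $X$.

The function $\log F_i$ is increasing and supermodular, and one flip changes it by at most $\log2$. These three properties survive sums over disjoint groups. They also survive composition with $v\mapsto\log(c_0+c_1e^v)$ for $c_0\ge0$ and $c_1>0$, since this map is increasing, convex, and $1$-Lipschitz. Hence $\rho$ is attractive and $J\le\log2$.

\emph{The retained inputs do not reveal $\Xi$.} Write $\widehat H(B)$ for the coefficients of a function $H$ in the basis $\prod_{i\in B}(2x_i-1)$, and set $\mathcal N(H)=\sum_B\theta^{|B|}\widehat H(B)^2$. This functional is multiplicative over disjoint sets of variables. For one tribe factor, it is at most
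\[
 1+q^2\{(1+\theta)^b-1\}\le1+q^2(\theta/\alpha)(1+\alpha)^b,
\]
by convexity in $\theta$. Thus \eqref{eq:b} gives $\mathcal N(F_i)\le e^\theta\le1+2\theta$. Since $\theta\varepsilon^2=1/d$,
\[
 \mathcal N(F)\le(1+2\theta\varepsilon^2)^r\le e^{2/N}.
\]
Let $F_S$ be the conditional expectation of $F$ given $x_S$ under $\rho_0$. Because $\PP(B\subseteq S)\le\theta^{|B|}$, we have $\EE\rho_0((F_S-1)^2)\le e^{2/N}-1$. The posterior probability of $\Xi=1$ is $F_S/(1+F_S)$. Consequently, uniformly in $s$,
\begin{equation}\label{eq:hidden}
 \EE\big|\PP(\Xi=1\mid S,X_S)-\tfrac12\big|=\tfrac14\,\EE\rho_0(|F_S-1|)=o(1).
\end{equation}

\emph{The full input reveals $\Xi$.} Call a group \emph{marked} if it contains at least $1.3n_0$ full tribes. The number of full tribes is binomial, with mean $n_0$ under $\rho_0$ and mean $2n_0/(1+q)\ge1.6n_0$ under $F_i\rho_0$. By Chernoff's bounds, the marking probability is at most $d^{-3}$ in the first case and at least $1/2$ in the second.

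Let $\mathcal G$ be the increasing event that at least $\varepsilon r/4$ groups are marked, and let $\eta=e^{-\varepsilon r/16}$. A union bound gives $\rho_0(\mathcal G)\le(rd^{-3})^{\varepsilon r/4}\le\eta$. Under $\rho_1$, the number of marked groups is binomial with mean at least $\varepsilon r/2$, so $\rho_1(\mathcal G^c)\le\eta$. Also, $\varepsilon r\ge d/(2N\sqrt s)$. Hence $\eta$ is smaller than every inverse power of $d$, and $\eta^{-1/4}\ge T_*$ for a suitable $c_\alpha$. Together with \eqref{eq:hidden}, these estimates give
\begin{equation}\label{eq:half}
 \EE|\mu(\mathcal G)-\tfrac12|=o(1).
\end{equation}

\emph{Crossings are rare.} Given $S$, the state before each single-site update has law $\rho$. Consider the cube edges $x<x'$ in the updated direction with $x\notin\mathcal G$ and $x'\in\mathcal G$. The update changes $\one_{\mathcal G}$ with probability
\[
 2\sum\frac{\rho(x)\rho(x')}{\rho(x)+\rho(x')}\le2\sum\rho(x)=\sum\{\rho_0(x')+\rho_1(x)\}\le2\eta .
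\]
A change within $t$ sweeps thus has probability at most $2dt\eta$. Testing total variation on $\mathcal G$ and using \eqref{eq:half} gives $e_\ell(t)\ge1/2-o(1)-2dt\eta$. This proves the first claim.

Now take $f=\one_{\mathcal G}$. By \eqref{eq:unbiased} and \eqref{eq:half}, $\EE A_\ell=1/4-o(1)\ge1/5$. Put $W=\max(m,\tau_\ell)$ and $t=\lceil\eta^{-1/2}\rceil$. If $W\le t$ and neither chain changes $\one_{\mathcal G}$ during its first $t$ sweeps, then $A_\ell=0$. Therefore
\[
 \PP(A_\ell\ne0)\le4dt\eta+\EE[W]/t\le9d\,\eta^{1/2}\,\EE[W].
\]
The inequality $(\EE A_\ell)^2\le\EE[A_\ell^2]\,\PP(A_\ell\ne0)$ now gives \eqref{eq:inefficiency}.
\end{proof}

\section{Planar Ising inputs}\label{sec:planar}

Throughout this section, $\rho$ has the form \eqref{eq:ising}. The proof of Theorem~\ref{thm:general} pays for every coordinate that is flipped. We now pay only for the interface between flipped and unflipped coordinates, and then show that this interface can be kept small on a planar graph.

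\subsection{Clusters of a conditional pair}

We use the representation of \cite{CMR98}. Given $(S,X)$, draw $Y\sim\mu$, and let $\Delta=\{i:X_i\ne Y_i\}$. Call an edge $e=\{i,k\}$ \emph{aligned} if $i,k\in\Delta$ and $X_i=X_k$. Include each aligned edge in a set $\omega$ independently with probability $1-e^{-J_e}$.

For an edge inside $\Delta$, the quantity $x_ix_k+y_iy_k$ is the indicator of alignment. For any other edge, it is determined by $x+y$. The constraint $x_S=y_S$ and the normalizing constant of $\mu$ are determined by $(S,x+y)$. Hence, for some function $w$,
\begin{equation}\label{eq:fk}
 \PP(S,x,y,\omega)=w(S,x+y)\prod_{e\in\omega}(e^{J_e}-1)\,\one\{e\text{ is aligned}\}.
\end{equation}

The components of $(\Delta,\omega)$ are called \emph{clusters}. Let $B_j$ be the cluster containing $j$, with $B_j=\emptyset$ if $j\notin\Delta$. By \eqref{eq:fk}, given $(S,X+Y,\omega)$, the values of $X$ on the clusters are independent fair bits. Moreover, $Y$ is obtained by flipping every cluster. We have $\Vcal(g)=\frac12\EE(g(X)-g(Y))^2$. Flipping the clusters one at a time and applying the Cauchy--Schwarz inequality gives
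\begin{equation}\label{eq:clusters}
 \Vcal(g)\le\frac d2\,\EE\sum_{\text{clusters }B}(g(X)-g(X^B))^2 .
\end{equation}
The law of $(S,X,X^{B_j})$ satisfies the assumptions of Lemma~\ref{lem:survey}. Thus, for fixed $j$ and $a\ge0$,
\begin{equation}\label{eq:clustertail}
 \PP\Big(\langle a,\one_{B_j}\rangle>6\|a\|_2\sqrt{u/\theta}\Big)\le4e^{-u}.
\end{equation}

An edge \emph{crosses} $I\subseteq[d]$ if exactly one of its endpoints lies in $I$. Let $\cut(I,B)$ be the sum of $J_e$ over the edges that cross $I$ and have at least one endpoint in $B$.

\begin{lemma}[Flipping part of a cluster]\label{lem:partial}
For fixed $j\in[d]$ and $I\subseteq[d]$, and every $H=H(S,x)\ge0$,
\[
 \EE\big[\one\{j\in\Delta\}\,e^{-\cut(I,B_j)}H(S,X^{B_j\cap I})\big]\le\EE\big[\one\{j\in\Delta\}H(S,X)\big].
\]
\end{lemma}

\begin{proof}
Fix $S$. Map a configuration $(x,y,\omega)$ with $j\in\Delta$ to $(x',y',\omega')$ as follows. Flip both $x$ and $y$ on $B_j\cap I$, and delete from $\omega$ the set $F$ of its edges that lie in $B_j$ and cross $I$. Then $x'+y'=x+y$, and all edges of $\omega'$ remain aligned. By \eqref{eq:fk},
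\[
 \PP(S,x,y,\omega)=\PP(S,x',y',\omega')\prod_{e\in F}(e^{J_e}-1).
\]
For a fixed image, a preimage is determined by $F$, because its cluster is the component $B(F)$ of $j$ in $\omega'\cup F$. It is therefore enough to show that
\begin{equation}\label{eq:kraft}
 \sum_Fe^{-\cut(I,B(F))}\prod_{e\in F}(e^{J_e}-1)\le1,
\end{equation}
where the sum runs over the preimages.

Select each edge crossing $I$ independently with probability $1-e^{-J_e}$. The summand in \eqref{eq:kraft} is the probability that the selected edges touching $B(F)$ are exactly those in $F$. On this event, $B(F)$ is the component of $j$ in the union of $\omega'$ and all selected edges. Thus $F$ can be read off from the selection. The events are therefore disjoint, which proves \eqref{eq:kraft}.
\end{proof}

\subsection{Random separators and orderings}

Planarity enters only through the following form of the separator theorem of \cite{MTTV97}. We include the argument because we need the inclusion probabilities of individual vertices.

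\begin{lemma}[Random planar separator]\label{lem:separator}
Consider a finite planar graph with nonnegative vertex weights of total one. There is a random partition $(Q,W',W'')$ of its vertices such that no edge joins $W'$ to $W''$, both $W'$ and $W''$ have weight at most $3/4$, and $\sum_v\PP(v\in Q)^2\le4$.
\end{lemma}

\begin{proof}
If a vertex has weight at least $1/4$, let $Q$ consist of that vertex and let $W''=\emptyset$. Otherwise, use the circle packing theorem to represent the vertices by closed caps on the unit sphere with disjoint interiors, so that adjacent vertices have touching caps. Place each weight at an interior point of its cap.

By the centerpoint theorem, there is a point $o\in\mathbb R^3$ such that every closed half-space containing $o$ has weight at least $1/4$. Every atom has weight less than $1/4$, so $o$ lies in the open unit ball. A projective automorphism of the ball sends $o$ to the origin and maps caps to caps. After applying it, every open hemisphere has weight at most $3/4$.

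Choose a uniformly random great circle. Let $Q$ consist of the caps that it meets, and let $W'$ and $W''$ consist of the caps on its two sides. A cap of angular radius $\varphi$ is met with probability $\sin(\min\{\varphi,\pi/2\})\le2\sin(\varphi/2)$. It occupies a fraction $\sin^2(\varphi/2)$ of the sphere, and these fractions sum to at most one.
\end{proof}

We need an ordering that cuts a given cluster cheaply. It must also depend only weakly on that cluster, since \eqref{eq:clustertail} and Lemma~\ref{lem:partial} concern fixed vectors and fixed sets.

\begin{lemma}[Orderings adapted to a set]\label{lem:ordering}
Suppose that $G$ is planar. There are probability laws $\mathsf P$ and $\mathsf P_B$, $B\subseteq[d]$, for a family $(I_j,a_j)_{j\in[d]}$, with the following properties.
\begin{enumerate}
\item[(i)] Under each law, the $I_j$ are the predecessor sets of a linear order on $[d]$. The vectors $a_j\in[0,\infty)^d$ satisfy $\|a_j\|_2\le c_*J\sqrt{\log d}$ for an absolute constant $c_*$.
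\item[(ii)] Under $\mathsf P_B$, we have $\cut(I_j,B)\le\langle a_j,\one_B\rangle$ for every $j$.
\item[(iii)] For each $j$, the law of $(I_j,a_j)$ under $\mathsf P_B$ is at most $2d^5$ times its law under $\mathsf P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Recursive splitting.} Start at depth zero with the piece $W=[d]$ and the vector $q=0\in\mathbb R^d$. Split each nonempty piece $W$ by Lemma~\ref{lem:separator}, using fresh randomness. At even depth, use uniform weights. At odd depth, use weights proportional to $q(v)^2$ on $W$, or uniform weights if these all vanish. Let $r(v)$ be the probability that $v$ belongs to the separator of this piece, with $r=0$ outside $W$, and pass $q+r$ to both children. Order the piece by listing $Q$ in increasing order, then $W'$ recursively, and then $W''$ recursively. This defines $\mathsf P$.

The \emph{branch} of $j$ consists of the pieces $W_0\supset\dots\supset W_{h-1}$ containing $j$, together with their partitions. It ends when $j$ falls in the separator. Every second split reduces the size by a factor of at least $4/3$. Hence
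\begin{equation}\label{eq:depth}
 h\le1+\frac{2\log d}{\log(4/3)},\qquad2^h\le2d^5 .
\end{equation}

\emph{Norm bound.} Along a branch, write $q_{i+1}=q_i+r_i$ with $q_0=0$ and $\|r_i\|_2\le2$. Put $b_i=\|q_i\one_{W_i}\|_2$. We have $b_{i+1}\le b_i+2$ for even $i$. The choice of weights gives $b_{i+1}\le(\sqrt3/2)b_i+2$ for odd $i$. By induction, $b_i\le28$ for even $i$ and $b_i\le30$ for odd $i$. Since $r_i$ is supported on $W_i$,
\[
 \|q_{i+1}\|_2^2\le\|q_i\|_2^2+4b_i+4\le\|q_i\|_2^2+124 .
\]
Let $\mathsf H$ be the symmetric matrix with diagonal entries $J$ and off-diagonal entries $J_{ik}$. Its row sums, and hence its operator norm, are at most $2J$. Define $a_j=2\mathsf Hq_h$, using the branch of $j$. Then $\|a_j\|_2\le4J\sqrt{124h}$, which proves (i) under $\mathsf P$.

\emph{Adaptation to $B$.} Put $y=\mathsf H\one_B$. To define $\mathsf P_B$, run the same recursion, but condition each split on
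\[
 \sum_{v\in Q}y(v)\le2\langle r,y\rangle .
\]
The vector $r$ is still the one associated with the unconditioned split. By Markov's inequality, each conditioning event has probability at least $1/2$. Thus the probability of any branch increases by a factor of at most $2^h$. The branch of $j$ determines $(I_j,a_j)$, so \eqref{eq:depth} gives (iii), and (i) remains valid.

Finally, remove the separators $Q_0,\dots,Q_{h-1}$ on the branch of $j$. The remaining vertices form pieces with no edges between them, and each piece lies entirely before or entirely after $j$. Hence every edge crossing $I_j$ has an endpoint in some $Q_i$. The edges at a vertex $v$ that touch $B$ have total coupling at most $y(v)$. Under $\mathsf P_B$, it follows that
\[
 \cut(I_j,B)\le\sum_{i<h}\sum_{v\in Q_i}y(v)\le2\langle q_h,\mathsf H\one_B\rangle=\langle a_j,\one_B\rangle .\qedhere
\]
\end{proof}

\subsection{Meeting times}

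\begin{theorem}[Polynomial meeting for planar ferromagnets]\label{thm:planar}
Let $\rho$ be a ferromagnetic Ising model \eqref{eq:ising} on a planar graph, with arbitrary fields. For $1\le\ell\le d-1$, $\theta=1-\ell/d$, and $0<\delta\le1/2$,
\begin{equation}\label{eq:planar}
 T_\ell(\delta)\le c\,d^9\log(d/\delta)\,
 \exp\Big\{cJ\sqrt{\frac{\log d\,\log(d/\delta)}{\theta}}\Big\}.
\end{equation}
For each $p\ge1$, there is a constant $c_p$ depending only on $p$ such that
\begin{equation}\label{eq:moments}
 \EE[\tau_\ell^p]\le c_p\,d^{\,9p+1+cp^2J^2/\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $u=11\log(d/\delta)$ and $\lambda=6c_*J\sqrt{u\log d/\theta}$. Let $g$ take values in $[0,1]$, and write $\nabla_jg(x)=g(x)-g(x^{\{j\}})$. For every $x$ and $B$, we claim that $\mathsf P_B$-almost surely
\begin{equation}\label{eq:pointwise}
 (g(x)-g(x^B))^2\le\sum_{j\in B}\Big[d\,e^{\lambda-\cut(I_j,B)}\big(\nabla_jg(x^{B\cap I_j})\big)^2
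 +\one\{\langle a_j,\one_B\rangle>\lambda\}\Big].
\end{equation}
If one of the indicators equals one, the claim holds because the left side is at most one. Otherwise, Lemma~\ref{lem:ordering}(ii) shows that each exponential factor is at least one. The claim then follows by flipping $B$ in the given order and applying the Cauchy--Schwarz inequality.

Average \eqref{eq:pointwise} over $\mathsf P_B$. The $j$th summand is nonnegative and depends on the ordering only through $(I_j,a_j)$. By Lemma~\ref{lem:ordering}(iii), we may replace $\mathsf P_B$ by $\mathsf P$ at the cost of a factor $2d^5$. Substitution in \eqref{eq:clusters} gives
\[
 \Vcal(g)\le d^6\sum_{j=1}^d\EE\Big[d\,\one\{j\in\Delta\}\,e^{\lambda-\cut(I_j,B_j)}\big(\nabla_jg(X^{B_j\cap I_j})\big)^2
 +\one\{\langle a_j,\one_{B_j}\rangle>\lambda\}\Big],
\]
where $(I_j,a_j)$ is now independent of $(S,X,Y,\omega)$. Condition on $(I_j,a_j)$, and apply Lemma~\ref{lem:partial} and \eqref{eq:clustertail}. We obtain
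\[
 \Vcal(g)\le d^7e^\lambda\sum_{j=1}^d\EE\big[\one\{j\in\Delta\}(\nabla_jg(X))^2\big]+4d^7e^{-u}.
\]

For $j\notin S$, the probability that $Y_j=1-X_j$, given $(S,X)$, is an average of single-site conditional probabilities of that value. It is therefore at most $e^J$ times the probability that a Gibbs update at $X$ flips coordinate $j$. The last sum is consequently at most $2e^J\Ecal(g)$. This proves \eqref{eq:wp} with $R=2d^7e^{\lambda+J}$, and Lemma~\ref{lem:meeting} gives \eqref{eq:planar}.

Integrating the quantile function of $\tau_\ell$ gives $\EE[\tau_\ell^p]\le2\int_0^{1/2}(T_\ell(\delta)+1)^p\,d\delta$. With $v=\log(d/\delta)$, we have
\[
 pcJ\sqrt{v\log d/\theta}\le\frac v2+\frac{p^2c^2J^2\log d}{2\theta},
 \qquad\int_0^{1/2}v^pe^{v/2}\,d\delta\le c_p\,d .
\]
These two bounds and \eqref{eq:planar} prove \eqref{eq:moments}.
\end{proof}

\subsection{Variance and computational cost}

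Fix $1\le s\le d-1$ and $\theta=s/d$, and simulate only the levels that retain at least $s$ inputs. Define
\[
 D_{\pi(\ell)}=A_\ell-A_{\ell-1}\quad(\ell\le d-s),\qquad D_{\pi(\ell)}=0\quad(\ell>d-s).
\]
We measure work by the number of single-site updates and response evaluations. Each run also uses one exact draw from $\rho$.

\begin{corollary}[Shapley effects at polynomial cost]\label{cor:shapley}
For every planar ferromagnetic Ising model, every response with values in $[0,1]$, and every window $(k,m)$,
\begin{gather*}
 0\le\phi_j-\EE[D_j]\le\theta\sigma^2,\qquad
 \sum_{j=1}^d\EE[D_j^2]\le c\,d^{\,20+cJ^2/\theta},\\
 \EE[\mathrm{work}]\le c\,d^2\big(m+d^{\,10+cJ^2/\theta}\big).
\end{gather*}
In particular, for $k=m=1$ and $0<\epsilon\le1$, averaging independent runs estimates each $\phi_j$ with root-mean-square error at most $\theta\sigma^2+\epsilon$, at total expected work $\epsilon^{-2}d^{O(1+J^2/\theta)}$.
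\end{corollary}

\begin{proof}
By \eqref{eq:shapley} and \eqref{eq:unbiased}, the bias consists of the increments omitted when $\pi^{-1}(j)>d-s$. This event has probability $\theta$, and each increment lies in $[0,\sigma^2]$.

Since $0\le\psi\le1/2$, \eqref{eq:A} gives $|A_\ell|\le\tau_\ell/2$. Hence $\sum_jD_j^2\le\sum_{\ell\le d-s}\tau_\ell^2$. Level $\ell$ uses at most $m+2\tau_\ell$ sweeps. Every simulated level retains a fraction of at least $\theta$, so \eqref{eq:moments} with $p=2$ and $p=1$ gives the remaining bounds.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For attractive binary inputs of bounded interaction strength, the random permutation in a Shapley computation limits the bottlenecks that the conditional Gibbs samplers can encounter. When a fixed fraction of the inputs is retained, the worst-case mixing time from the outer draw is $\exp(d^{1/2+o(1)})$. For planar ferromagnets it is polynomial at every fixed temperature, as are the variance and cost of the unbiased level estimates.

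The results have several limitations. They concern a random retained set and a start at the outer draw, and they give no uniform bound over conditionings or initial states. The polynomial exponents are not optimized and are too large to guide the choice of run lengths. Corollary~\ref{cor:shapley} controls each effect separately and allows a truncation bias. It does not give an exactly unbiased Shapley vector at polynomial cost, because the levels with very few retained inputs can remain slow.

The example in Theorem~\ref{thm:lower} uses interactions of high order. We do not know whether the polynomial bound extends to all pairwise ferromagnets, or even to those on the three-dimensional lattice. Lemma~\ref{lem:partial} and the bound \eqref{eq:clustertail} hold on every graph, so it is the choice of ordering that would require a new argument. Continuous MTP$_2$ inputs are another natural case to study.

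\end{document}
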